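# A Chaining-Free Proof of the Rademacher Chaos Bound for Learning the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ying and Campbell (2010) bounded the generalization error of kernel learning by a Rademacher chaos complexity. For candidate kernels of pseudo-dimension $d$, they deduced the rate $\sqrt{d/(n\lambda)}$ with no logarithmic factor. We give a simpler proof of this result, with smaller constants. First, we obtain the reduction to the chaos from a two-point identity and one concentration step. Next, we bound the chaos without chaining, covering numbers or hypercontractivity. The best constants in a family of maximal inequalities satisfy one inequality that doubles their order and another that lowers it, and comparing the two gives the bound. The only results quoted are McDiarmid's inequality and Sauer's lemma.

**Keywords:** Learning the kernel, generalization bound, Rademacher chaos, pseudo-dimension, decoupling

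## 1 Introduction

A kernel learning algorithm uses the same data to choose both a kernel and a classifier. Its statistical analysis must therefore account for the size of the set of candidate kernels.

Write $\mathbb N_n=\{1,\dots,n\}$. Let $\mathbf z=\{z_i=(x_i,y_i):i\in\mathbb N_n\}$ be drawn independently from a distribution $\rho$ on $X\times\{\pm1\}$. Let $\mathcal K$ be a set of reproducing kernels on $X$, with Hilbert spaces $(\mathcal H_K,\|\cdot\|_K)$, and suppose that $\kappa^2=\sup_{K\in\mathcal K,\,x\in X}K(x,x)$ is finite. For $\lambda>0$ and a convex loss $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=1$, consider a minimizer

$$f_{\mathbf z}^\phi=\arg\min_{K\in\mathcal K}\ \min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i\in\mathbb N_n}\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1}$$

The main result of Ying and Campbell (2010) is a generalization bound for (1), which has two parts. Their Theorem 1 bounds the difference between the true and empirical errors by a Rademacher chaos complexity. Their Theorem 3 bounds that complexity by a constant times $\kappa^2$ times the pseudo-dimension of $\mathcal K$. Most of the difficulty lies in the second part. Its proof passes through hypercontractivity, an exponential maximal inequality, chaining, and a quoted estimate of covering numbers.

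We prove both parts. For the first we shorten the standard argument. For the second we use a different argument, based on two polynomial identities.

Section 2 states the results, and Sections 3 and 4 contain the whole proof. Section 5 recovers the remaining chaos estimates of Ying and Campbell. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Main Results

Let

$$\mathcal B_\lambda=\bigcup_{K\in\mathcal K}\{f\in\mathcal H_K:\|f\|_K\le\lambda^{-1/2}\}.$$

Comparison with $f=0$ in (1) shows that $f_{\mathbf z}^\phi\in\mathcal B_\lambda$. Functions in $\mathcal B_\lambda$ take values in $I=[-\kappa/\sqrt\lambda,\kappa/\sqrt\lambda]$. For a Lipschitz function $\psi:I\to[0,\infty)$, let $C_\lambda^\psi$ be its Lipschitz constant and $M_\lambda^\psi$ its maximum, and put

$$\mathcal E^\psi(f)=\int\psi(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}^\psi(f)=\frac1n\sum_{i\in\mathbb N_n}\psi(y_if(x_i)).$$

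As usual, suprema over $\mathcal B_\lambda$ and $\mathcal K$ are assumed measurable in the sample.

**Definition 1** *With independent uniform signs $\varepsilon_i$, the empirical Rademacher chaos complexity of $\mathcal K$ is*

$$\hat{\mathcal U}_n(\mathcal K)=\frac1n\,\mathbb E_\varepsilon\sup_{K\in\mathcal K}\Big|\sum_{i<j}\varepsilon_i\varepsilon_jK(x_i,x_j)\Big|.$$

**Theorem 1** *Let $\psi:I\to[0,\infty)$ be Lipschitz and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal B_\lambda}\big[\mathcal E^\psi(f)-\mathcal E^\psi_{\mathbf z}(f)\big]\le 2C_\lambda^\psi\Big(\frac{2\hat{\mathcal U}_n(\mathcal K)+\kappa^2}{n\lambda}\Big)^{1/2}+M_\lambda^\psi\Big(\frac{2\ln(1/\delta)}{n}\Big)^{1/2}.$$

*The same statement holds with $\mathcal E^\psi$ and $\mathcal E^\psi_{\mathbf z}$ interchanged.*

Since $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\sqrt{2\ln(1/\delta)}\le3\sqrt{\ln(2/\delta)}$, this contains Theorem 1 of Ying and Campbell and its uniform version, their Theorem 4. We prove it in Section 3.

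**Definition 2** *The pseudo-dimension $d_{\mathcal K}$ is the largest $m$ for which there are points $u_1,\dots,u_m\in X\times X$ and reals $t_1,\dots,t_m$ such that the vectors $(\operatorname{sgn}(K(u_s)-t_s))_{s\in\mathbb N_m}$, $K\in\mathcal K$, include all of $\{\pm1\}^m$.*

**Theorem 2** *If $d\ge1$ is an integer and $d_{\mathcal K}\le d$, then for every sample*

$$\hat{\mathcal U}_n(\mathcal K)\le214\,\kappa^2d.$$

The constant in inequality (9) of Ying and Campbell is $96e+1\approx262$. The condition $d\ge1$ is implicit there, since a single kernel has pseudo-dimension zero. We prove Theorem 2 in Section 4.

A convex function on $\mathbb R$ is Lipschitz on $I$, and $2\sqrt{429}<42$. The two theorems therefore give the following bound.

**Corollary 1** *Under the assumptions of Theorem 2, with probability at least $1-\delta$,*

$$\mathcal E^\phi(f_{\mathbf z}^\phi)-\mathcal E_{\mathbf z}^\phi(f_{\mathbf z}^\phi)\le42\,\kappa\,C_\lambda^\phi\Big(\frac d{n\lambda}\Big)^{1/2}+M_\lambda^\phi\Big(\frac{2\ln(1/\delta)}n\Big)^{1/2}.$$

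This implies their final bound (12), whose leading constant is $4\sqrt{192e+2}\approx92$.

## 3 From Generalization Error to Rademacher Chaos

We use McDiarmid's (1989) inequality. Let $H$ be a function of $n$ independent variables that changes by at most $b$ when any one variable is changed. Then $H\le\mathbb EH+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

We also use an identity for bounded real families $(a_f)$, $(h_f)$ and one uniform sign $\varepsilon$:

$$\mathbb E_\varepsilon\sup_f\,(a_f+\varepsilon h_f)=\frac12\sup_{f,f'}\big(a_f+a_{f'}+|h_f-h_{f'}|\big).\tag{2}$$

To verify it, write out the two values of $\varepsilon$ and use the symmetry between $f$ and $f'$.

**Proof of Theorem 1:** Write $C=C_\lambda^\psi$, $M=M_\lambda^\psi$ and $\ell_f(z)=\psi(yf(x))\in[0,M]$. With suprema over $\mathcal B_\lambda$, set

$$D=\sup_f\sum_i\big(\mathbb E\ell_f-\ell_f(z_i)\big),\qquad R=\mathbb E_\varepsilon\sup_f\sum_i\varepsilon_i\ell_f(z_i).$$

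Take an independent copy $\mathbf z'$ of the sample. Jensen's inequality and the exchangeability of $z_i$ and $z_i'$ give

$$\mathbb ED\le\mathbb E\sup_f\sum_i\varepsilon_i\big(\ell_f(z_i')-\ell_f(z_i)\big)\le2\,\mathbb ER.$$

Fix all signs except $\varepsilon_i$, and apply (2) with $h_f=\ell_f(z_i)$ and with $a_f$ the sum of the other terms. Whatever $z_i$ is, the result lies between $\sup a_f$ and $\sup a_f+M/2$. Thus changing $z_i$ changes $2R$ by at most $M$. It also changes $D$ by at most $M$. McDiarmid's inequality for $D-2R$ shows that, with probability at least $1-\delta$,

$$D\le2R+M\sqrt{2n\ln(1/\delta)}.\tag{3}$$

Since $|\ell_f(z_i)-\ell_{f'}(z_i)|\le C|f(x_i)-f'(x_i)|$, identity (2) also lets us replace $\ell_f(z_i)$ by $Cf(x_i)$, one index at a time, without decreasing $R$. By the reproducing property and Jensen's inequality,

$$R\le C\,\mathbb E_\varepsilon\sup_f\sum_i\varepsilon_if(x_i)=\frac C{\sqrt\lambda}\,\mathbb E_\varepsilon\sup_{K}\Big(\sum_{i,j}\varepsilon_i\varepsilon_jK(x_i,x_j)\Big)^{1/2}\le\frac C{\sqrt\lambda}\big(2n\,\hat{\mathcal U}_n(\mathcal K)+n\kappa^2\big)^{1/2}.$$

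Substitute this into (3) and divide by $n$. For the reverse deviation, replace $\psi$ by $M-\psi$. □

## 4 Bounding the Chaos by the Pseudo-Dimension

The plan is to treat the chaos as the first member of a sequence of forms of increasing order, and to compare the best constants for different orders.

Assume $n\ge2$, since otherwise the chaos vanishes. Let $P=\{(i,j):1\le i<j\le n\}$, and let $\mathcal A\subset\mathbb R^P$ be finite and nonempty. Let $g_i^s$, for $i\in\mathbb N_n$ and $s\ge1$, be independent standard complex Gaussians, so that their real and imaginary parts are independent $N(0,1/2)$ variables. For $p=(i,j)$, write $g_p^s=g_i^sg_j^s$.

For $w\in\mathbb C^{P^k}$, define a *form of order $k$* and its maximal norm by

$$F_w(c)=\sum_{\mathbf p\in P^k}w_{\mathbf p}\prod_{s\in\mathbb N_k}c_{p_s}g^s_{p_s},\qquad S(w)=\Big(\mathbb E\max_{c\in\mathcal A}|F_w(c)|^2\Big)^{1/2}.$$

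Let $B_k$ be the least constant such that $S(w)\le B_k|w|$ for all $w\in\mathbb C^{P^k}$, where $|\cdot|$ is the Euclidean norm. A form of order zero is a scalar, so $B_0=1$. The products $\prod_sg^s_{p_s}$, $\mathbf p\in P^k$, are orthonormal. Bounding the maximum by a sum therefore gives

$$B_k\le(\#\mathcal A)^{1/2}\quad\text{for all }k,\qquad\text{if }\mathcal A\subset\{\pm1\}^P.\tag{4}$$

The Rademacher chaos is dominated by a form of order one. Indeed, take $\varepsilon_i=\operatorname{sgn}\operatorname{Re}g_i^1$. Then $\mathbb E[g_i^1g_j^1\mid\varepsilon]=\varepsilon_i\varepsilon_j/\pi$ for $i<j$. With $\mathbf 1\in\mathbb C^P$ the all-ones vector, Jensen's inequality gives

$$\mathbb E\max_{c\in\mathcal A}\Big|\sum_{i<j}c_{ij}\varepsilon_i\varepsilon_j\Big|\le\pi S(\mathbf 1).\tag{5}$$

The first lemma doubles the order.

**Lemma 1** *For $w\in\mathbb C^{P^k}$ we have $S(w)^2\le4^kS(w\otimes w)$. In particular, $B_k^2\le4^kB_{2k}$.*

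**Proof:** Write $F_w(c;G)$ to display the array $G=(g_i^s)_{i\le n,\,s\le k}$. If $G'$ is an independent copy, then $G_\pm=(G\pm G')/\sqrt2$ are again two independent copies of $G$.

By rotation invariance, the mean of a polynomial in independent standard complex Gaussians, involving no conjugates, is its constant term. Since $F_w$ is such a polynomial and is homogeneous of degree $2k$,

$$\mathbb E_{G'}\big[F_w(c;G_+)F_w(c;G_-)\big]=F_w(c;G/\sqrt2)^2=4^{-k}F_w(c;G)^2.$$

The product in brackets is $F_{w\otimes w}(c)$ evaluated at the array $(G_+,G_-)$. Take absolute values, maximize over $c$ and average over $G$ to get

$$S(w)^2\le4^k\,\mathbb E\max_{c\in\mathcal A}|F_{w\otimes w}(c)|\le4^kS(w\otimes w).$$

Finally, $|w\otimes w|=|w|^2$. □

The second lemma lowers the order. For $\mathbf p\in P^k$, let $\mathcal A(\mathbf p)=\{(c_{p_1},\dots,c_{p_k}):c\in\mathcal A\}$, and put $\Pi_k=\max_{\mathbf p}\#\mathcal A(\mathbf p)$.

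**Lemma 2** *If $\mathcal A\subset\{\pm1\}^P$, then*

$$B_k\le\Pi_k\,2^{-k}\sum_{j=0}^k\binom kjB_j.$$

**Proof:** For $c\in\mathcal A$ and $\mathbf p\in P^k$,

$$\prod_{s\in\mathbb N_k}c_{p_s}=\sum_{\sigma\in\mathcal A(\mathbf p)}\ \prod_{s\in\mathbb N_k}\frac{\sigma_s+c_{p_s}}2=\sum_{T\subseteq\mathbb N_k}\alpha_T(\mathbf p)\prod_{s\in T}c_{p_s}.$$

The first equality holds because only the pattern $\sigma=(c_{p_s})_s$ contributes. The second comes from expanding the product. Its coefficients $\alpha_T(\mathbf p)=2^{-k}\sum_{\sigma\in\mathcal A(\mathbf p)}\prod_{s\notin T}\sigma_s$ do not depend on $c$, and $|\alpha_T(\mathbf p)|\le2^{-k}\Pi_k$. Hence $F_w=\sum_TF^T$ on $\mathcal A$, where

$$F^T(c)=\sum_{(p_s)_{s\in T}}\Big[\sum_{(p_s)_{s\notin T}}w_{\mathbf p}\,\alpha_T(\mathbf p)\prod_{s\notin T}g^s_{p_s}\Big]\prod_{s\in T}c_{p_s}g^s_{p_s}.$$

Conditionally on the Gaussians with $s\notin T$, this is a form of order $\#T$, whose coefficient array $v$ is given by the brackets. By orthonormality, $\mathbb E|v|^2=\sum_{\mathbf p}|w_{\mathbf p}\alpha_T(\mathbf p)|^2$. Therefore

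$$\mathbb E\max_{c\in\mathcal A}|F^T(c)|^2\le B_{\#T}^2\,\mathbb E|v|^2\le\big(B_{\#T}\,2^{-k}\,\Pi_k\,|w|\big)^2.$$

Sum over $T$, using the triangle inequality in $L^2$. □

We now compare the two lemmas. The VC dimension of $\mathcal A\subset\{\pm1\}^P$ is the largest $k$ with $\Pi_k=2^k$. Sauer's lemma states that if this dimension is at most $d$, then $\Pi_k\le\sum_{j\le d}\binom kj$ for all $k$ (Sauer, 1972; Shelah, 1972). In particular,

$$\Pi_k\le8^d\sum_{j=0}^k\binom kj8^{-j}=8^d(9/8)^k.\tag{6}$$

**Proposition 1** *If $\mathcal A\subset\{\pm1\}^P$ has VC dimension at most $d$, where $d\ge1$, then $B_1\le96d$.*

**Proof:** By (4), the sequence $3^{-k}B_k$, $k\ge0$, attains its maximum $\beta\ge1$ at some index $m$. Lemma 2 gives

$$\beta3^m\le\Pi_m2^{-m}\sum_j\binom mj\beta3^j=\beta\,\Pi_m2^m.$$

By (6), $(4/3)^m\le8^d$. Since $(4/3)^8>8$, we have $m\le8d$. At the same index, Lemma 1 gives

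$$\beta^29^m=B_m^2\le4^mB_{2m}\le4^m\beta\,9^m.$$

So $\beta\le4^m$, and hence $B_k\le4^{8d}3^k$ for every $k$.

Lemma 1 can also be written as $B_k^{1/k}\le2B_{2k}^{1/(2k)}$. Iterate this from $k=1$ up to a power of two $r=8d\theta$ with $1\le\theta\le2$. We obtain

$$B_1\le rB_r^{1/r}\le3r\,4^{8d/r}=24d\cdot\theta4^{1/\theta}\le96d,$$

because $\theta4^{1/\theta}$ is convex and equals $4$ at both endpoints. □

It remains to pass from kernels to signs.

**Proof of Theorem 2:** Put $c_{ij}(K,t)=1$ if $K(x_i,x_j)>t$, and $c_{ij}(K,t)=-1$ otherwise. Since $|K(x_i,x_j)|\le\kappa^2$,

$$K(x_i,x_j)=\frac12\int_{-\kappa^2}^{\kappa^2}c_{ij}(K,t)\,dt.$$

For each $t$, the class $\mathcal A_t=\{c(K,t):K\in\mathcal K\}\subset\{\pm1\}^P$ has VC dimension at most $d$, by Definition 2. Ties cause no difficulty, because a shattering involves finitely many kernels and $t$ can be raised slightly. Now (5), Proposition 1 and $|\mathbf 1|\le n/\sqrt2$ give

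$$\hat{\mathcal U}_n(\mathcal K)\le\frac1{2n}\int_{-\kappa^2}^{\kappa^2}\mathbb E\max_{c\in\mathcal A_t}\Big|\sum_{i<j}c_{ij}\varepsilon_i\varepsilon_j\Big|\,dt\le\frac{96\pi}{\sqrt2}\,\kappa^2d\le214\,\kappa^2d.\qquad\square$$

## 5 Deriving Estimates for Other Kernel Sets

The proof of the main result is complete. For comparison, we show that the other chaos estimates of Ying and Campbell, their Corollary 1 and Theorem 2, also follow.

**Example 1** *For the Gaussian kernels $e^{-\sigma\|x-x'\|^2}$, $\sigma\ge0$, and for the set of all their probability mixtures, $\hat{\mathcal U}_n\le214$.*

**Proof:** The Gaussians are totally ordered pointwise, so they cannot realize both patterns $(+,-)$ and $(-,+)$ in Definition 2. Thus $d_{\mathcal K}\le1$ and $\kappa=1$. Taking mixtures does not increase the supremum in Definition 1. □

**Proposition 2** *If $\mathcal A\subset\mathbb R^P$ has $N$ elements, then*

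$$\mathbb E\max_{c\in\mathcal A}\Big|\sum_{i<j}c_{ij}\varepsilon_i\varepsilon_j\Big|\le2e\ln(1+N)\max_{c\in\mathcal A}|c|.\tag{7}$$

*In particular, $N$ candidate kernels have $\hat{\mathcal U}_n\le2e\kappa^2\ln(1+N)$. For general $\mathcal K$, let $\mathcal N(\eta)$ be the least number of Euclidean balls of radius $\eta$ covering $V=\{(K(x_i,x_j)/n)_{i<j}:K\in\mathcal K\}$. Then*

$$\hat{\mathcal U}_n(\mathcal K)\le12e\int_0^{\kappa^2}\ln(1+\mathcal N(\eta))\,d\eta.\tag{8}$$

**Proof:** For $N=1$, orthonormality gives (7). Otherwise put $u=\ln(1+N)\ge1$ and choose a power of two $r\in[u/2,u]$. Iterating Lemma 1 and bounding a maximum by a sum gives

$$S(\mathbf 1)\le rS(\mathbf 1^{\otimes r})^{1/r}\le rN^{1/(2r)}\max|c|\le\sqrt e\,u\max|c|,$$

since $re^{u/(2r)}$ increases for $r\ge u/2$. Now (5) and $\pi\sqrt e\le2e$ yield (7).

The entropy integral follows by the usual chaining. Put $\eta_j=2^{-j}\kappa^2$. Let $V_0=\{0\}$, which covers $V$ at radius $\eta_0$. For $j\ge1$, let $V_j$ be the centers of a minimal $\eta_j$-cover. Assign to each point of $V_j$ one parent in $V_{j-1}$ within distance $\eta_j+\eta_{j-1}=3\eta_j$. Up to an error of norm $\eta_J$, each vector of $V$ is a sum of point-to-parent differences, one from each level $1\le j\le J$. Apply (7) at each level and let $J\to\infty$. This gives $\hat{\mathcal U}_n(\mathcal K)\le\sum_{j\ge1}6e\,\eta_j\ln(1+\mathcal N(\eta_j))$, and (8) follows from $\eta_j=2(\eta_j-\eta_{j+1})$. □

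## 6 Related Work and Discussion

The closest work is Ying and Campbell (2010). Apart from the constants, the results in Sections 2 and 5 are theirs, as is the argument for Example 1. Their route to Theorem 2 quotes two substantial results: the hypercontractive moment inequality for Rademacher chaos, and a covering bound of the type due to Dudley (1978) and Haussler (1995). It joins them by a maximal inequality and chaining. Section 4 uses none of these four steps. In particular, we neither need nor reprove the quoted covering bound, which they record as their inequality (8). Sauer's lemma is a more elementary input, and inserting it into a finite-class bound would leave a factor $\ln n$. Proposition 1 avoids that factor because it applies the lemma only at the maximizing index $m$, which is then forced to be at most $8d$.

Srebro and Ben-David (2006) introduced pseudo-dimension bounds for learning the kernel. Their bound is additive in the dimension and the margin term, but has logarithmic factors. Lei and Ding (2014) refined the entropy integral of Ying and Campbell by adding a cutoff parameter. Cortes, Mohri and Rostamizadeh (2009) gave a short moment argument, and Kakade, Shalev-Shwartz and Tewari (2009) an argument by convex duality. Both treat combinations of finitely many kernels, with bounds that depend on their number. Our derivation of (7) uses the same high-moment idea as Cortes et al. We know of no earlier proof of Theorem 2 that avoids chaining.

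Several of our ingredients are classical. Section 3 follows the Rademacher method of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002), and identity (2) underlies the contraction lemma of Meir and Zhang (2003). The saving in that section is modest: concentrating $D-2R$ replaces two concentration steps and a union bound. The rotation in Lemma 1 is the standard device of Gaussian decoupling. See Kwapień (1987) and, for complex Gaussians, Carando, Marceca and Sevilla-Peris (2020). Rewriting monomials on a VC class through monomials of lower degree is the idea of the algebraic proofs of Sauer's lemma (Frankl and Pach, 1983; Smolensky, 1997). What we believe to be new is the recursion in Lemma 2 and its combination with decoupling in Proposition 1.

## 7 Conclusion

We have proved the generalization bound of Ying and Campbell, with smaller constants, from McDiarmid's inequality, Sauer's lemma and three elementary identities. Two questions remain.

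- We chose the numbers $3$ and $8$ in Section 4 for convenience. What is the best constant in Theorem 2?
- Section 4 does not use positive semi-definiteness beyond the bound $|K|\le\kappa^2$. Could using it lead to margin bounds that are both additive in $d$ and free of logarithms?
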